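\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\title{The Spectra of Linear Bayesian Networks\\ with Bounded Indegree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The normalized inverse covariance matrix of a linear Bayesian Network (BN) is known to be a hypergraph Laplacian, so its eigenvalues are at most $d+1$, where $d$ is the maximum indegree. We ask which spectra actually occur. We define the \textit{balance number} $\kappa$ of a spectrum, and prove that a family of spectra bounded away from zero is realized by networks of bounded indegree if and only if $\kappa$ is bounded on it. Every spectrum is realized exactly with indegree $O(\kappa)$. When a small relative error is allowed, we obtain a linear lower bound as well, up to a logarithm of the smallest eigenvalue that cannot be removed. We also show, with no assumption on the network, that the distances of the two extreme eigenvalues from 1 differ by a factor of at most $4d+1$.
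\end{abstract}

\textbf{Keywords:} Bayesian Network, Hypergraph Laplacian, Inverse eigenvalue problem, Hoffman bound, Treewidth

\textbf{MSC:} 05C50, 15A29, 62H22

\section{Introduction}

A Bayesian Network (BN) describes the dependence among $p$ random variables by a directed acyclic graph (DAG). The cost of learning this graph depends heavily on its maximum indegree $d$. There is a polynomial time algorithm when $d=1$ \cite{chow}, while for larger bounds the problem is NP-hard \cite{chickering}. It is therefore useful to learn something about $d$ without first finding the graph.

Duttweiler, Thurston and Almudevar \cite{dta} proposed doing this with the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of the normalized inverse covariance matrix $\Omega$. Their main theorem identifies $\Omega$ with the normalized Laplacian of a weighted hypergraph whose edges have at most $d+1$ vertices. Extending a bound of Mulas and Reff \cite{mulas}, they deduce that $\lambda_1\le d+1$, which became a hypothesis test in \cite{dta2}. They also show that the spectrum is symmetric about 1 when $d=1$, with a converse for generic weights. For $d\ge2$ these results exclude no spectrum contained in $(0,3]$, and they do not say which spectra can be attained.

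This paper turns that connection into a two-way description of the spectra. We attach to each spectrum an integer $\kappa$, which equals 1 exactly when the spectrum is symmetric about 1. Our main result, Theorem \ref{main}, states that the least maximum indegree $d(\lambda)$ of a linear BN with spectrum $\lambda$ satisfies
\[
(\lambda_p\kappa/177)^{1/3}\le d(\lambda)\le 500\kappa .
\]
Neither bound depends on $p$, and no faithfulness or genericity is assumed. Theorem \ref{approx} makes the lower bound linear when a small relative error in the spectrum is tolerated. Theorem \ref{extreme} uses only $\lambda_1$ and $\lambda_p$. It contains the bound $d\ge\lambda_1-1$, and can show that $d$ is of order $p$ when that bound says nothing.

The closest relatives of our lower bounds are Hoffman's bound on the chromatic number \cite{hoffman} and its extension to sums of eigenvalues by Wocjan and Elphick \cite{wocjan}. Applied to $\Omega$, these involve the chromatic number of the moral graph, which is unbounded already for $d=2$: give every pair of parentless vertices a common child. In fact Hoffman's inequality is false with $d+1$ in place of the chromatic number (Theorem \ref{limits}). Our upper bound solves an inverse eigenvalue problem for sparse matrices with constant diagonal. Such problems are studied for fixed graphs in \cite{dahlgren}, and our use of plane rotations follows the constructions of correlation matrices in \cite{bendel} and of sparse frames in \cite{casazza}.

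Section 2 collects the background. Section 3 defines the balance number and presents Theorem \ref{main}. Section 4 presents Theorems \ref{approx} and \ref{extreme}, along with examples that limit further improvement. Section 5 lists what remains open. The proofs of the four theorems are in the Appendices.

\section{Background}

We first fix our notation and recall the result of \cite{dta} on which we build.

\subsection{Matrices}

We write $\|Y\|$ for the operator norm of $Y$, $|Y|$ for its entrywise absolute value, $\off(Y)$ for $Y$ with its diagonal set to zero, and $Y_{TF}$ for the submatrix with rows $T$ and columns $F$. The all-ones matrix is $J$, and $\mathbf e_i$ is a standard basis vector. A symmetric matrix has a spectral decomposition $Y=Y_+-Y_-$ with $Y_\pm\succeq0$ and $Y_+Y_-=0$. The trace of its compression to a subspace $W$ is $\tr_WY$.

For $Y\succeq0$, let $\|Y\|_{(m)}$ be the sum of the $m$ largest eigenvalues, or the trace if $m$ exceeds the order of $Y$. By Ky Fan's principle,
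\[
\|Y\|_{(m)}=\max\{\tr_WY:\dim W\le m\},
\]
so this quantity is monotone and subadditive in $Y$. We use two more elementary facts.

\begin{itemize}
\item[(F1)] If the rows of $Y$ have norm at most 1 and each column has at most $k$ nonzero entries, then $\|Y\|^2\le k$. This is Cauchy--Schwarz applied to each entry of $Y^Tx$.
\item[(F2)] A real symmetric matrix of trace zero has zero diagonal in some orthonormal basis. Indeed, choose a unit vector on which the quadratic form vanishes and continue in its orthogonal complement.
\end{itemize}

\subsection{Linear Bayesian Networks and Their Hypergraphs}

The vertices of a DAG are numbered $1,\dots,p$ with parents before children. We write $pa(v)$ and $ch(v)$ for the parents and children of $v$.

\begin{dfn}
A random vector $X$ is a \textit{linear BN} on a DAG if $X=A^TX+\xi$, where $A_{iv}\ne0$ exactly when $i\in pa(v)$, and the errors $\xi_v$ are independent and centered with variances $\sigma_v^2>0$. With $\Sigma$ the covariance matrix of $X$, put
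\[
\Omega=\diag(\Sigma^{-1})^{-1/2}\,\Sigma^{-1}\diag(\Sigma^{-1})^{-1/2},\qquad R=\Omega-I.
\]
The \textit{spectrum} of the BN is the list of eigenvalues of $\Omega$.
\end{dfn}

\begin{dfn}
The \textit{structural hypergraph} has edges $e_v=\{v\}\cup pa(v)$ and weighted incidence matrix $H=(I-A)\diag(\sigma_v^{-1})$. The \textit{moral graph} joins two vertices if they lie in a common $e_v$. Its \textit{treewidth} is the least $w$ for which it is contained in a chordal graph whose cliques have at most $w+1$ vertices.
\end{dfn}

Theorem 1 of \cite{dta} states that $\Sigma^{-1}=HH^T$, and hence that $\Omega$ is the normalized Laplacian
\[
\Omega=NN^T,
\]
where $N$ is $H$ with its rows scaled to unit length. The matrix $N$ is upper triangular with positive diagonal, and its column $v$ has support $e_v$. Conversely, every upper triangular matrix with positive diagonal and unit rows arises in this way, by taking $\sigma_v=1/N_{vv}$ and $A_{iv}=-N_{iv}/N_{vv}$ for $i<v$. We may thus specify a BN by giving $N$.

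Write $N=D+B$, with $D$ diagonal and $B$ strictly upper triangular. Row $i$ of $B$ has squared norm $\delta_i=1-D_{ii}^2$. Put $\Delta=\diag(\delta_i)$ and $B=\Delta^{1/2}U$, where row $i$ of $U$ is a unit vector if $i$ has a child and is zero otherwise. If all indegrees are at most $d$, where $d\ge1$, then (F1) gives
\begin{equation}\label{norms}
\|N\|^2\le\big\||N|\big\|^2\le d+1,\qquad \|U\|^2\le\big\||U|\big\|^2\le d,\qquad \|R\|\le d.
\end{equation}
If no arrow of the DAG has both ends in a set $F$, then
\begin{equation}\label{block}
R_{FF}=\big(\Delta^{1/2}\off(UU^T)\Delta^{1/2}\big)_{FF}.
\end{equation}

\section{The Spectra of Structural Hypergraphs}

In this section we define a measure of the asymmetry of a spectrum, and show that it governs the indegree needed to realize that spectrum.

\subsection{The Balance Number}

\begin{dfn}
A list $\lambda_1\ge\dots\ge\lambda_p>0$ is \textit{admissible} if its sum is $p$ and its entries are not all 1. We denote by $d(\lambda)$ the least maximum indegree of a linear BN with spectrum $\lambda$.
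\end{dfn}

By (F2) and the Cholesky factorization, the admissible lists are exactly the spectra of linear BNs with at least one arrow.

\begin{dfn}
The \textit{excesses} and \textit{deficits} of an admissible list are
\[
a_i=\max(\lambda_i-1,0),\qquad b_i=\max(1-\lambda_{p+1-i},0),
\]
with $a_i=b_i=0$ for $i>p$. Put $S_m^+=a_1+\dots+a_m$ and $S_m^-=b_1+\dots+b_m$. The \textit{balance number} $\kappa(\lambda)$ is the least positive integer $k$ such that
\[
S_m^+\le S^-_{km}\quad\text{and}\quad S_m^-\le S^+_{km}\qquad\text{for all }m\ge1 .
\]
\end{dfn}

In words, any $m$ eigenvalues on one side of 1 can be offset by $\kappa m$ eigenvalues on the other side. Since $S_p^+=S_p^-$, the balance number is finite. It equals 1 exactly when the spectrum is symmetric about 1, counting multiplicities. For a BN we have $S_m^\pm=\|R_\pm\|_{(m)}$. We can now state the main result, which is proved in Appendix A.

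\begin{thm}\label{main}
Let $\lambda$ be admissible, with balance number $\kappa$.
\begin{itemize}
\item[(a)] If a linear BN with maximum indegree $d$ has spectrum $\lambda$, then $\kappa\le177d^3/\lambda_p$.
\item[(b)] There is a linear BN with spectrum $\lambda$ for which both the maximum indegree and the treewidth of the moral graph are less than $500\kappa$.
\end{itemize}
In particular, on any family of admissible lists with $\lambda_p$ bounded away from zero, $d(\lambda)$ is bounded if and only if $\kappa(\lambda)$ is bounded.
\end{thm}

Part (a) cannot be deduced from the edge sizes of the structural hypergraph alone. For example, the complete graph with all incidence weights equal to 1 has edges of size 2. Its normalized Laplacian has eigenvalues $2$ and $1-1/(p-1)$, and its balance number is $p-1$.

\subsection{Treewidth}

For treewidth, part (b) is optimal up to its constant for every spectrum. This follows from a routine variant of Hoffman's argument. Color the moral graph properly with $\chi$ colors. Let $W$ be spanned by eigenvectors of $R$ for the nonzero numbers among $a_1,\dots,a_m$, and let $W'\supseteq W$ be the sum of the coordinate projections of $W$ onto the color classes. Then $\tr_{W'}R=0$, so
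\[
S_m^+=-\tr_{W'\cap W^\perp}R\le S^-_{(\chi-1)m}.
\]
The same holds with the signs exchanged. Hence $\kappa\le\chi-1$, which is at most the treewidth. The least treewidth compatible with $\lambda$ therefore lies between $\kappa$ and $500\kappa$. The case of treewidth 1 recovers Theorems 2 and 3(a) of \cite{dta}.

\section{How Closely Eigenvalues Determine Indegree}

We next give two lower bounds on $d$ that are linear in the asymmetry of the spectrum, and then examine how far they could be improved.

\subsection{Approximate Spectra}

Eigenvalues are in practice estimated, so it is natural to allow a relative error.

\begin{dfn}
For $\varepsilon>0$, let $\kappa_\varepsilon(\lambda)$ be the least positive integer $k$ such that $S_m^\pm\le(1+\varepsilon)S^\mp_{km}$ for all $m$ and both signs. Let $d_\varepsilon(\lambda)$ be the minimum of $d(\lambda')$ over admissible lists $\lambda'$ of length $p$ with
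\[
S_m^\pm(\lambda)/(1+\varepsilon)\le S_m^\pm(\lambda')\le S_m^\pm(\lambda)\qquad\text{for all $m$ and both signs.}
\]
\end{dfn}

\begin{thm}\label{approx}
Let $\lambda$ be admissible, $0<\varepsilon\le1$, and $\Lambda=1+\log(1/\lambda_p)$.
\begin{itemize}
\item[(a)] If a linear BN with maximum indegree $d$ has spectrum $\lambda$, then $\kappa_\varepsilon(\lambda)\le480d\Lambda/\varepsilon$.
\item[(b)] We have
\[
\frac{\varepsilon}{480\Lambda}\,\kappa_{3\varepsilon}(\lambda)\le d_\varepsilon(\lambda)\le500\,\kappa_\varepsilon(\lambda).
\]
\end{itemize}
\end{thm}

The proof is in Appendix B. One consequence is that every linear BN has, to accuracy $\varepsilon$, the spectrum of a BN of treewidth $O(d\Lambda/\varepsilon)$.

\subsection{The Extreme Eigenvalues}

The next result, proved in Appendix C, needs only two eigenvalues and has small constants.

\begin{thm}\label{extreme}
Consider a linear BN with at least one arrow and all indegrees at most $d$. Put $a=\lambda_1-1$, $b=1-\lambda_p$, $\delta=ab/(1+a-b)$ and $\delta_*=\min\{\delta,d/(d+1)\}$. Then:
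\begin{itemize}
\item[(a)] $\lambda_1\le\big(\sqrt{1-\delta_*}+\sqrt{d\delta_*}\big)^2\le d+1$.
\item[(b)] $a\le db+(d^2-1)\delta$ and $b\le da+(d+1)\delta$.
\item[(c)] $\displaystyle\frac1{4d+1}\le\frac{\lambda_1-1}{1-\lambda_p}\le4d$.
\end{itemize}
Conversely, every pair $a>0$, $0<b<1$ with $1/d\le a/b\le d$ occurs for such a BN.
\end{thm}

Since $\delta<b$, the bound in (a) is strictly below $d+1$ whenever $\lambda_p\ge1/(d+1)$. For fixed $d$ and $\Omega\to I$, part (b) narrows the range in (c) to the optimal $[1/d,d]$. As an illustration, take $\Omega=(1-\rho)I+\rho J$ with $0<\rho<1/(p-1)$. Here $\lambda_1<2$, so the bound $d\ge\lambda_1-1$ does not even exclude a tree. Part (c) gives $d\ge(p-1)/4$.

\subsection{Limits on Further Improvement}

The following networks are constructed in Appendix D. Note that $\kappa\ge\kappa_1$.

\begin{thm}\label{limits}
There are linear BNs with each of the following properties.
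\begin{itemize}
\item[(a)] For any integer $r\ge3$: $d\le3r^3$, $\lambda_p\ge1/3$ and $\kappa\ge r^4/3$.
\item[(b)] For any integer $s\ge2$: $d\le s^2+2$ and $\kappa_1>2^{s-2}$.
\item[(c)] For any $d$ with $d-1$ prime: $\kappa_1\ge d^2/24$ and $\Lambda=O(d\log d)$.
\item[(d)] $d=2$ and $\lambda_1-1>2(1-\lambda_p)$.
\end{itemize}
\end{thm}

By (a), the exact balance number has no bound linear in $d$, so the tolerance in Theorem \ref{approx} is needed. By (b), it has no polynomial bound independent of $\lambda_p$. By (c), the factor $\Lambda$ in Theorem \ref{approx}(a) cannot be replaced by a smaller power of $\Lambda$. By (d), the bound $4d$ in Theorem \ref{extreme} cannot be replaced by $d$.

\section{Discussion and Future Work}

Our results describe both what the spectrum of $\Omega$ reveals about indegree and what it cannot reveal. If the spectrum is bounded away from zero, a large balance number forces a large indegree. On the other hand, no inequality involving only the eigenvalues can ever certify an indegree of $500\kappa$ or more.

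Several questions remain. We have not determined the best exponent of $d$ in Theorem \ref{main}(a), which lies between $4/3$ and $3$. We do not know whether $\kappa$ is bounded by some function of $d$ alone. The constants in Theorems \ref{main} and \ref{approx} have not been optimized. Finally, our statements concern population eigenvalues. A test based on Theorem \ref{extreme} would need sampling theory like that of \cite{dta2}.

\appendix
\numberwithin{lem}{subsection}

\section*{Appendix A: Theorem \ref{main}}
\def\thesection{A}
\setcounter{subsection}{0}

\subsection{Partitions and Sums of Eigenvalues}

We cannot color the moral graph with few colors, so we look instead for classes on which $R$ is small. The first lemma is a form of a known partition argument for nonnegative matrices, attributed to Ball in \cite{bt}; see also \cite{berman,knox}.

\begin{lem}\label{partition}
Let $\mathcal D$ be a loopless digraph on $p\ge2$ vertices with outdegrees at most $h$. Let $Z$ be a symmetric nonnegative $p\times p$ matrix with zero diagonal and $\|Z\|\le z$. The vertices can be partitioned into at most $2(h+z)+1$ classes $F$, none containing both ends of an arc, with $\|Z_{FF}\|\le1$.
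\end{lem}

\pf Perron vectors of the irreducible blocks of $Z$ give a positive vector $y$ with $Zy\le zy$. Put
\[
w_{ij}=Z_{ij}y_j/y_i+\mathbf 1[(i,j)\in\mathcal D].
\]
The row sums of $w$ are at most $h+z$. Let $K=\lfloor2(h+z)\rfloor+1$ and choose $s$ with $h+z<s<K/2$. Increase the off-diagonal entries of $w$ until they are positive and all row sums equal $s$. There is then a positive vector $\pi$ with $\pi^Tw=s\pi^T$.

Choose a coloring with $K$ colors that minimizes the sum of $\pi_iw_{ij}$ over ordered pairs of the same color. Recoloring a vertex $i$ of a class $F$ cannot decrease this sum, so
\[
\sum_{j\in F}(\pi_iw_{ij}+\pi_jw_{ji})\le\frac1K\sum_j(\pi_iw_{ij}+\pi_jw_{ji})=\frac{2s\pi_i}{K}<\pi_i .
\]
Thus $\sum_{j\in F}w_{ij}<1$. This excludes arcs inside $F$. It also gives $Z_{FF}y_F\le y_F$, and hence $\|Z_{FF}\|\le1$. $\blacksquare$

\begin{lem}\label{pinch}
If $Y\succeq0$ and its indices are partitioned into $K$ classes $F$, then
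\[
\|Y\|_{(m)}\le\sum_F\|Y_{FF}\|_{(m)}\le\|Y\|_{(Km)}.
\]
\end{lem}

\pf Choose $0\preceq L\preceq Y$ of rank at most $m$ with $\tr L=\|Y\|_{(m)}$. Then $\tr L_{FF}=\|L_{FF}\|_{(m)}\le\|Y_{FF}\|_{(m)}$, which gives the first inequality. For the second, apply Ky Fan's principle to the direct sum of maximizing subspaces for the blocks. $\blacksquare$

The next lemma absorbs a small error with no loss in the sum.

\begin{lem}\label{absorb}
Let $P,Q\succeq0$ have the same diagonal. Suppose $P-Q\preceq\Theta\preceq P$ for a diagonal matrix $\Theta\succeq0$. Then $\|P\|_{(m)}\le\|Q\|_{(3m)}$ for all $m\ge1$.
\end{lem}

\pf If the order is at most $2m$, use $\tr P=\tr Q$. Otherwise let $S$ index the $2m$ largest diagonal entries of $\Theta$, and let $\theta$ be the smallest of these. Choose $W$ of dimension $m$ with $\tr_WP=\|P\|_{(m)}$. Write
\[
W'=W+\mathbb R^S=\mathbb R^S\oplus W'',
\]
where $W''$ is supported outside $S$ and has dimension at most $m$. Since the diagonals agree,
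\[
\tr_{W'}(P-Q)=\tr_{W''}(P-Q)\le m\theta .
\]
The space $\mathbb R^S\cap W^\perp$ has dimension at least $m$, and the compression of $P$ to it is at least $\theta I$. Hence $\tr_{W'}P\ge\|P\|_{(m)}+m\theta$. It follows that $\tr_{W'}Q\ge\|P\|_{(m)}$, and $\dim W'\le3m$. $\blacksquare$

\subsection{Partitioning the Structural Hypergraph}

\begin{lem}\label{classes}
Consider a linear BN with maximum indegree $d\ge1$. Put $t=\lambda_p$ and $\eta=t/(12d)$. Its vertices can be partitioned into at most $59d^3/t$ classes $F$ such that, for both signs,
\[
\pm R_{FF}\preceq\eta\Delta_{FF}\preceq(R_\pm)_{FF}.
\]
\end{lem}

\pf Put $Q=NU^T$, and let $i$ be a vertex with a child. Let $N'$ be the square block of $N$ on the indices greater than $i$. By triangularity, $N'N'^T$ is a principal submatrix of $\Omega$, so all singular values of $N'$ are at least $\sqrt t$. Row $i$ of $U$ is a unit vector supported on these indices. Therefore
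\[
\sum_{j>i}Q_{ji}^2\ge t .
\]
Define
\[
\rho_{ji}=\sum_{v\in ch(i)}N_{jv}^2,\qquad T_i=\{j>i:\rho_{ji}\ge t/(4d)\},
\]
and let $T_i$ be empty if $i$ has no child. Cauchy--Schwarz gives $Q_{ji}^2\le\rho_{ji}\sum_{v:j\in e_v}U_{iv}^2$. The last factor, summed over $j$, is at most $d+1\le2d$. Thus for each $i$ with a child,
\begin{equation}\label{witness}
\sum_{j\in T_i}Q_{ji}^2\ge t/2 .
\end{equation}
Also $\sum_i\rho_{ji}\le d$, so each $j$ belongs to at most $4d^2/t$ of the sets $T_i$.

Let $\mathcal D$ have an arc from $l$ to $i$ if $i\in pa(l)$ or $T_i\cap e_l\ne\emptyset$. Both conditions force $i<l$. The outdegrees are at most $d+(d+1)4d^2/t\le9d^3/t$. Put
\[
Z_1=\off(|U||U|^T),\qquad Z_2=\off(|Q|^T|Q|),\qquad Z=Z_1/\eta+4Z_2/t .
\]
By \eqref{norms}, $\|Z_1\|\le d$ and $\|Z_2\|\le d(d+1)$, so $\|Z\|\le20d^2/t$. Lemma \ref{partition} gives at most $59d^3/t$ classes. For each class $F$, nonnegativity gives $\|(Z_1)_{FF}\|\le\eta$ and $\|(Z_2)_{FF}\|\le t/4$. The first of these bounds and \eqref{block} show that $\pm R_{FF}\preceq\eta\Delta_{FF}$.

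Now let $T=\bigcup_{i\in F}T_i$. If $j\in T$ and $l\in F$, then $j\notin e_l$ by the choice of $\mathcal D$. So $j\ne l$ and $N_{jl}=0$, which gives $R_{jl}=Q_{jl}\sqrt{\delta_l}$. Let $x$ be supported on $F$, and put $y=\Delta^{1/2}x$, which vanishes at childless vertices. Expand $\|Q_{TF}y_F\|^2$, bounding the diagonal terms by \eqref{witness} and the others by $Z_2$. This gives
\[
\|Rx\|^2\ge\|Q_{TF}y_F\|^2\ge\Big(\frac t2-\frac t4\Big)\|y\|^2=\frac t4\,x^T\Delta x .
\]
Since $\|R\|\le d$, we have $R^2\preceq d(R_++R_-)$. Hence $(R_++R_-)_{FF}\succeq3\eta\Delta_{FF}$. Adding $\pm R_{FF}\succeq-\eta\Delta_{FF}$ and dividing by 2 completes the proof. $\blacksquare$

\subsection{Coupling Excesses with Deficits}

We turn to the construction. A \textit{coupling} of two finitely supported nonnegative sequences is a nonnegative matrix having them as its row and column sums. Its \textit{width} is the largest number of nonzero entries in a row or column. If $C$ couples $x$ with $y$ and $C'$ couples $y$ with $z$, then $C\diag(y)^{-1}C'$ couples $x$ with $z$, where indices with $y_i=0$ are omitted. Its width is at most the product of the two widths.

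For $\ell\ge0$ let $I_\ell=\{2^\ell,\dots,2^{\ell+1}-1\}$. Let $\tilde x$ be the sequence obtained by averaging $x$ over each $I_\ell$.

\begin{lem}\label{dyadic}
If $x$ is nonincreasing, nonnegative and finitely supported, then $x$ and $\tilde x$ have a coupling of width at most 5.
\end{lem}

\pf Make the positive integers into a binary tree with root 1 as follows. For $n\in I_\ell$ and $g=2^\ell$, the successors of $n$ are $n'=n+g$ and $n''=n+2g$. The subtree at $n$ is then $\{n,n+g,n+2g,\dots\}$. Let $P_n$ and $\tilde P_n$ be the sums of $x$ and $\tilde x$ over this subtree, and let $t_n=\sum_{i\ge n}x_i$. Then
\[
g\tilde P_n=t_g,\qquad g(\tilde P_n-\tilde x_n)=t_{2g}.
\]
Since $x$ is nonincreasing,
\[
gP_n\ge t_n\ge t_{2g},\qquad g(P_n-x_n)\le t_{n+1}\le t_g .
\]
Thus $\phi_n=P_n-\tilde P_n$ lies in $[-\tilde x_n,x_n]$, and $\phi_1=0$.

Put $\phi_n^\pm=\max(\pm\phi_n,0)$. Split $x_n$ into the nonnegative pieces $\phi_n^+$ and $x_n-\phi_n^+$, and split $\tilde x_n$ into $\phi_n^-$ and $\tilde x_n-\phi_n^-$. The identity $\phi_n=x_n-\tilde x_n+\phi_{n'}+\phi_{n''}$ reads
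\[
(x_n-\phi_n^+)+\phi_{n'}^++\phi_{n''}^+=(\tilde x_n-\phi_n^-)+\phi_{n'}^-+\phi_{n''}^- .
\]
For each $n$, couple the three pieces on the left with the three on the right. Every nonzero piece is used exactly once. An index is coupled only with itself, its two successors, its predecessor and its sibling. $\blacksquare$

\begin{lem}\label{coupling}
The excesses and deficits of an admissible list have a coupling of width at most $125\kappa$.
\end{lem}

\pf By Lemma \ref{dyadic}, it suffices to couple $\tilde a$ and $\tilde b$ with width at most $5\kappa$. With $S_0^\pm=0$, let $w_{\ell k}$ be the length of
\[
\big[S^+_{2^\ell-1},S^+_{2^{\ell+1}-1}\big]\cap\big[S^-_{2^k-1},S^-_{2^{k+1}-1}\big].
\]
Spread $w_{\ell k}$ evenly over the pairs $(i,j)\in I_\ell\times I_k$ with $i\equiv j \pmod{2^{\min(\ell,k)}}$. Each row in $I_\ell$ receives $w_{\ell k}/2^\ell$ and each column in $I_k$ receives $w_{\ell k}/2^k$. The result is therefore a coupling of $\tilde a$ and $\tilde b$.

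If $w_{\ell k}>0$, then
\[
S^-_{2^k-1}<S^+_{2^{\ell+1}-1}\le S^-_{\kappa(2^{\ell+1}-1)},
\]
so $2^{k-\ell}<2\kappa$. Likewise $2^{\ell-k}<2\kappa$. A row in $I_\ell$ has $\max(1,2^{k-\ell})$ nonzero entries for each such $k$. These number fewer than $4\kappa$ in total for $k\ge\ell$, and fewer than $\kappa$ for $k<\ell$. Columns are treated in the same way. $\blacksquare$

\subsection{From a Coupling to a Network}

\begin{lem}\label{realize}
If the excesses and deficits of an admissible list $\lambda$ have a coupling of width $h$, then $\lambda$ is the spectrum of a linear BN whose maximum indegree and moral treewidth are less than $4h$.
\end{lem}

\pf Put $\mu_v=\lambda_v-1$ and $Y=\diag(\mu_v)$. The support of the coupling is a bipartite graph, of maximum degree $h$ and without isolated vertices, on the indices with $\mu_v\ne0$. If it has a cycle, alternately increase and decrease the entries along the cycle until one vanishes. We may thus assume it is a forest.

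Root each tree, and let $s_v$ be the sum of $\mu$ over the subtree at $v$. Entries of the coupling inside this subtree cancel in the sum. So $s_v=0$ at a root, and otherwise $s_v$ is the entry on the edge above $v$, taken with the sign of $\mu_v$. In particular $s_v$ lies between $0$ and $\mu_v$.

Working down from the roots, pair each still unpaired vertex $v$ that has a successor with one successor $v'$. Call a vertex of the forest a \textit{leader} unless it is the lower member of a pair. For a pair, $\mu_v$ and $\mu_{v'}$ have opposite signs, so $s_v$ lies between them. A plane rotation therefore gives an orthonormal basis $x_v,y_v$ of the span of $\mathbf e_v,\mathbf e_{v'}$ with
\[
x_v^TYx_v=s_v,\qquad y_v^TYy_v=\mu_v+\mu_{v'}-s_v .
\]
An unpaired leader $v$ has no successor. For it put $x_v=\mathbf e_v$, so that again $x_v^TYx_v=s_v$.

We sort these vectors into \textit{bags}. The bag of a pair $(v,v')$ contains $y_v$, and contains $x_w$ for every leader $w$ that is a successor of $v$ or $v'$. If $v$ is a root, it also contains $x_v$. Each $\mathbf e_v$ with $\mu_v=0$ forms its own bag. The bags partition an orthonormal basis, and each has at most $2h$ elements. The trace of $Y$ on the span of each bag is zero, because $s_v=\mu_v+\mu_{v'}+\sum_ws_w$ and $s_v=0$ at a root.

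The bags inherit the structure of a rooted forest. In our basis, the only possible off-diagonal entries of $Y$ are the numbers $x_v^TYy_v$. Each of these lies within a bag or joins a bag to the one directly above it. Apply (F2) within every bag. We obtain a matrix $R$ with zero diagonal and eigenvalues $\mu_v$, supported on the graph $\Gamma$ that joins indices in equal or adjacent bags. Thus $\Omega=I+R$ is positive definite, with unit diagonal and spectrum $\lambda$.

Number the indices so that every bag comes after the bag above it. Each index, together with its earlier neighbors in $\Gamma$, then forms a clique of size at most $4h$. So $\Gamma$ is chordal with treewidth less than $4h$. Compute $\Omega=NN^T$, with $N$ upper triangular, by Cholesky elimination starting from the last index. Each step changes entries only within one of these cliques, and the corresponding column of $N$ is supported on that clique. The BN specified by $N$ therefore has indegrees less than $4h$, and its moral graph is contained in $\Gamma$. $\blacksquare$

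\subsection{Proof of Theorem \ref{main}}

\pf For (a), take the $K\le59d^3/\lambda_p$ classes of Lemma \ref{classes}. The matrices $R_+$ and $R_-$ have the same diagonal. Hence Lemma \ref{absorb} applies to $(R_+)_{FF}$ and $(R_-)_{FF}$ in either order, with $\Theta=\eta\Delta_{FF}$. With Lemma \ref{pinch} this gives
\[
S_m^\pm\le\sum_F\|(R_\pm)_{FF}\|_{(m)}\le\sum_F\|(R_\mp)_{FF}\|_{(3m)}\le S^\mp_{3Km}.
\]
So $\kappa\le3K$. Part (b) follows from Lemmas \ref{coupling} and \ref{realize}. $\blacksquare$

\section*{Appendix B: Theorem \ref{approx}}
\def\thesection{B}
\setcounter{subsection}{0}

\subsection{Two Determinant Bounds}

\begin{lem}\label{det}
For a linear BN, let $n_0$ be the number of eigenvalues of $\Omega$ below $1/2$. Then for all $s\ge1$,
\[
\|\Delta\|_{(s)}\le\Lambda S_s^-\qquad\text{and}\qquad\|\Delta\|_{(s)}\le2S_s^++\Lambda n_0 .
\]
\end{lem}

\pf Let $T$ be a set of at most $s$ vertices. The matrix $C=(N^{-1})_{TT}$ is triangular with diagonal entries $(1-\delta_i)^{-1/2}$, and $(\Omega^{-1})_{TT}\succeq C^TC$. Hence
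\[
\sum_{i\in T}\delta_i\le-\sum_{i\in T}\log(1-\delta_i)\le\log\det(\Omega^{-1})_{TT}.
\]
By interlacing, the right side is at most $-\sum_{j\le s}\log(1-b_j)$. The first bound follows from $-\log x\le(1-x)(1-\log x)$, which holds for $0<x\le1$.

For the second, obtain $\tilde\Omega$ from $\Omega$ by raising every eigenvalue below $1/2$ to $1/2$. Then $\Omega^{-1}=\tilde\Omega^{-1/2}G\tilde\Omega^{-1/2}$, where $G\succeq I$ and $\log\det G\le\Lambda n_0$. Every compression of $G$ has determinant at most $\det G$. Together with Hadamard's inequality, this gives
\[
\det(\Omega^{-1})_{TT}\le\det G\cdot\det(\tilde\Omega^{-1})_{TT}\le\det G\prod_{i\in T}(\tilde\Omega^{-1})_{ii}.
\]
Comparing eigenvalues shows that $\tilde\Omega^{-1}\preceq I+2R_-$. So $\log(\tilde\Omega^{-1})_{ii}\le2(R_-)_{ii}=2(R_+)_{ii}$, and the sum of these terms over $T$ is at most $2S_s^+$. $\blacksquare$

\subsection{Proof of Theorem \ref{approx}}

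\pf We begin with (a). Put $\eta=\varepsilon/(24\Lambda)$. Apply Lemma \ref{partition} with arcs from each vertex to its parents and with $Z=\off(|U||U|^T)/\eta$. This gives $K\le5d/\eta$ classes. By \eqref{block}, each satisfies $(R_\pm)_{FF}\preceq(R_\mp)_{FF}+\eta\Delta_{FF}$. Lemma \ref{pinch} then yields
\[
S_m^\pm\le S^\mp_{Km}+\eta\|\Delta\|_{(Km)}.
\]
By Lemma \ref{det},
\[
S_m^+\le(1+\varepsilon)S^-_{Km},\qquad S_m^-\le\Big(1+\frac\varepsilon{12}\Big)S^+_{Km}+\frac{\varepsilon n_0}{24}.
\]
If $4m\ge n_0$, then $S_m^-\ge\min(m,n_0)/2\ge n_0/8$, and so
\[
S_m^-\le\frac{1+\varepsilon/12}{1-\varepsilon/3}\,S^+_{Km}\le(1+\varepsilon)S^+_{Km}.
\]
If $4m<n_0$, the case just proved, applied at $n_0$, gives $S^+_{Kn_0}\ge n_0/4$. Since $S_j^+$ is concave in $j$,
\[
S^+_{4Km}\ge\frac{4m}{n_0}S^+_{Kn_0}\ge m\ge S_m^- .
\]
Therefore $\kappa_\varepsilon\le4K\le480d\Lambda/\varepsilon$.

For the lower bound in (b), let $\lambda'$ attain $d_\varepsilon(\lambda)$. Then $\lambda_p'\ge\lambda_p$. Since $(1+\varepsilon)^2\le1+3\varepsilon$, we also have $\kappa_{3\varepsilon}(\lambda)\le\kappa_\varepsilon(\lambda')$. Now apply (a) to $\lambda'$.

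For the upper bound, put $k=\kappa_\varepsilon(\lambda)$. Let $n_+$ and $n_-$ count the nonzero excesses and deficits, and define
\[
c=\min\big(S^-_{kn_+},S^+_{kn_-}\big),\qquad \hat S_m^\pm=\min\big(S_m^\pm,S^\mp_{km},c\big).
\]
Both sequences $\hat S^\pm$ are concave and nondecreasing, start at 0, and equal $c$ for $m\ge n_\pm$. As $n_++n_-\le p$ and $\hat S_1^-<1$, their increments are the excesses and deficits of an admissible list $\lambda'$ of length $p$. The choice of $k$ gives $c\ge S_p^\pm/(1+\varepsilon)$, and hence $S_m^\pm/(1+\varepsilon)\le\hat S_m^\pm\le S_m^\pm$. Finally,
\[
\hat S_m^\pm\le\min\big(S^\mp_{km},S^\pm_{k^2m},c\big)=\hat S^\mp_{km}.
\]
So $\kappa(\lambda')\le k$, and Theorem \ref{main}(b) gives $d(\lambda')\le500k$. $\blacksquare$

\section*{Appendix C: Theorem \ref{extreme}}
\def\thesection{C}
\setcounter{subsection}{0}

\subsection{A Bound on the Rows of $B$}

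\begin{lem}\label{rows}
In the notation of Theorem \ref{extreme}, $\delta_i\le\delta$ for every $i$.
\end{lem}

\pf Convexity of $1/x$ on $[\lambda_p,\lambda_1]$ gives $\lambda_1\lambda_p\Omega^{-1}\preceq(\lambda_1+\lambda_p)I-\Omega$. Hence
\[
\frac1{1-\delta_i}=(N^{-1})_{ii}^2\le(\Omega^{-1})_{ii}\le\frac{1+a-b}{(1+a)(1-b)}=\frac1{1-\delta}.\ \blacksquare
\]

\subsection{Proof of Theorem \ref{extreme}}

\pf For (a), let $0<\gamma\le1$. By Cauchy--Schwarz,
\[
(N^Tx)_v^2\le(1+d\gamma)\Big(D_{vv}^2x_v^2+\gamma^{-1}\sum_iB_{iv}^2x_i^2\Big).
\]
Summing over $v$ and using Lemma \ref{rows} gives $\lambda_1\le(1+d\gamma)(1-\delta+\delta/\gamma)$. Take $\gamma^2=\min\{1,\delta/(d(1-\delta))\}$ to obtain the first inequality. The second is Cauchy--Schwarz again.

For (b) we average over roots of unity, as in \cite{wocjan}. Color the vertices in order with $d+1$ colors, so that each differs from its parents. Let $c(i)$ be the color of $i$, let $\zeta$ be a primitive $(d+1)$th root of unity, and put $V=\diag(\zeta^{c(i)})$. Then
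\[
R+\sum_{j=1}^dV^jRV^{-j}=(d+1)\bigoplus_FR_{FF},
\]
where $F$ runs over the color classes. The eigenvalues of $\off(UU^T)$ lie in $[-1,d-1]$, so \eqref{block} gives $-\delta I\preceq R_{FF}\preceq(d-1)\delta I$. Evaluating the identity at a top and at a bottom eigenvector of $R$ proves (b).

Next we show $a\le4db$. This is immediate if $b>a/4$. Otherwise (a) gives $\sqrt{1+a}-1\le\sqrt{d\delta}$, and so
\[
a^2\le d\delta\big(\sqrt{1+a}+1\big)^2\le\frac{dab(4+2a)}{1+3a/4}\le4dab .
\]

For the other half of (c), substitute the value of $\delta$ into the second inequality of (b). It becomes
\begin{equation}\label{quadratic}
b(1-b)\le da(1+a).
\end{equation}
If $b\le1/2$, then either $a\ge1>b$, or \eqref{quadratic} gives $b\le4da$.

Suppose $b>1/2$. Deform $I$ into $N$ one row at a time, from the last row to the first. In stage $i$, row $i$ is $\sqrt{1-s^2\delta_i}\,\mathbf e_i^T+s\,\mathbf e_i^TB$ with $0\le s\le1$. This is a continuous path of BNs with indegrees at most $d$. In stage $i$, the matrix $\Omega$ of the deformed BN is a convex combination of $I\oplus\Omega_{>i}$ and $I\oplus\Omega_{\ge i}$, where the subscripts denote trailing principal submatrices of the original $\Omega$. Its largest eigenvalue is therefore at most $1+a$. At some point of the path the smallest eigenvalue is $1/2$, and there \eqref{quadratic} implies $1/4\le da(1+a)$. This forces $a>1/(4d+1)>b/(4d+1)$.

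For the converse, take the numbers $a$, $-b$ and, if $d>1$, a further $d-1$ copies of $(b-a)/(d-1)$. They lie in $[-b,a]$ and sum to zero. Adding 1 to each gives an admissible list of length $d+1$, and any BN on $d+1$ vertices has indegrees at most $d$. $\blacksquare$

\section*{Appendix D: Theorem \ref{limits}}
\def\thesection{D}
\setcounter{subsection}{0}

\subsection{Part (a): Few Eigenvalues Above 1}

\pf Put $s=\binom r2$. Let $P$ be the $r^4\times s$ matrix obtained by repeating $r^3$ times each row of the vertex-edge incidence matrix of the complete graph on $r$ vertices. Then $PP^T=J+(r-2)(I_r\otimes J_{r^3})$. For small $\tau>0$, choose upper triangular $C_1,C_2$ with positive diagonals, of orders $r^4$ and $s$, such that
\[
C_1C_1^T=(1-\tau^2)I-\tau^2(r-2)(I_r\otimes J_{r^3}),\qquad C_2C_2^T=(I+J)/2 .
\]
Here $C_1=I+O(\tau^2)$ is block diagonal with blocks of order $r^3$. Put $K=PC_2^T$ and $Y=2K(J_s-I)^{-1}K^T$, which has rank at most $r$. Fix $L>1$ with $(L-1)^2>\|Y\|$.

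Take vertex sets $G_1,V_1,\dots,G_r,V_r$ in this order, with $|G_j|=r^4$ and $|V_j|=s$. The nonzero blocks of $N$ are
\begin{gather*}
N_{G_jG_j}=C_1,\qquad N_{G_jV_j}=\tau P,\qquad N_{V_jV_j}=D_jC_2,\\
N_{V_lG_j}=\tau L^{j-l}K^T\quad(l<j),
\end{gather*}
where the diagonal matrices $D_j=I+O(\tau^2)$ make the rows unit vectors. The indegrees are at most $\max(2r^3+s,\,r^3+rs)\le3r^3$, and $\lambda_p\to1/2$ as $\tau\to0$.

Let $G=\bigcup G_j$ and $V=\bigcup V_j$. Let $\Gamma_{jl}=L^{j-l}$ for $j\ge l$, and $\Gamma_{jl}=0$ otherwise. Then
\begin{gather*}
R_{GG}=\tau^2I_r\otimes(J-I),\qquad R_{GV}=\tau\,\Gamma\otimes K+O(\tau^3),\\
R_{VV}=\tfrac12I_r\otimes(J-I)+O(\tau^2).
\end{gather*}
For small $\tau$, the matrix $R_{VV}$ is invertible with exactly $r$ positive eigenvalues. Its Schur complement in $R$, divided by $\tau^2$, tends to
\[
I_r\otimes(J-I)-\Gamma\Gamma^T\otimes Y .
\]
The matrix $\Gamma$ is within $1/(L-1)$ of the rank one matrix $(L^{j-l})$, so its second singular value is at most $1/(L-1)$. Thus $\Gamma\Gamma^T\otimes Y$ is a matrix of rank at most $r$ plus a matrix of norm less than 1. The limit is therefore negative definite on a subspace of codimension at most $2r$.

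For small $\tau$, all but at most $3r$ eigenvalues of $R$ are consequently negative. Since $p\ge r^5+3r$, there are $n_+\le3r$ nonzero excesses and $n_-\ge r^5$ nonzero deficits. Taking $m=n_+$ in the definition of $\kappa$ gives $\kappa\ge n_-/n_+\ge r^4/3$. $\blacksquare$

\subsection{Parts (b) and (c): Layered Networks}

\pf Let $E$ be an $n\times n$ matrix with unit rows and at most $d$ nonzero entries per column. Let $N_\gamma$ be block upper bidiagonal with $T+1$ diagonal blocks. The first $T$ diagonal blocks are $\gamma I$, the last is $I$, and the superdiagonal blocks are $\sqrt{1-\gamma^2}E$. For $0<\gamma<1$ this specifies a BN with indegrees at most $d$. As $\gamma\to0$, its spectrum tends to that of
\begin{equation}\label{layers}
N_0^TN_0=0_n\oplus(E^TE)^{\oplus(T-1)}\oplus(I+E^TE).
\end{equation}

For (b) we use the Haar basis, a known source of sparse orthogonal matrices \cite{cheon}. Let $r=2^s$, and let $h_1,\dots,h_{r-1}$ be the orthonormal Haar basis of $\mathbf 1^\perp\subset\mathbb R^r$. Each coordinate lies in the support of $s$ of these vectors. Write $x\wedge y$ for the vector $(x_iy_j-x_jy_i)_{i<j}$. Let the rows of $E$ be
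\[
h_k\wedge h_l\quad(k<l)\qquad\text{and}\qquad(\mathbf e_i\wedge\mathbf 1)/\sqrt{r-1}\quad(1\le i\le r),
\]
and append one zero column to make $E$ square. Each column has at most $s^2+2$ nonzero entries. The rows of the first kind are orthonormal and orthogonal to those of the second kind, whose Gram matrix is $(rI-J)/(r-1)$. So $E^TE$ is singular, with largest eigenvalue $r/(r-1)$ and trace $n$.

Take $T=8n$. The spectrum in \eqref{layers} has $S_T^-=T$ and $S_j^+\le n+j/(r-1)$. Hence
\[
2S^+_{rT/4}\le\frac T4+\frac{rT}{2(r-1)}\le\frac{11}{12}T<S_T^- .
\]
The strict inequality persists for small $\gamma>0$, so $\kappa_1>r/4$.

For (c), let $\sqrt d\,E$ be the incidence matrix of a projective plane of order $d-1$. Then $n=d^2-d+1$, and $E^TE$ has the eigenvalue $d$ once and $1-1/d$ otherwise. Take $T=12d$ and $\gamma=d^{-3}$. Since $\|N_\gamma-N_0\|\le2\gamma$, the eigenvalues differ from those in \eqref{layers} by at most $4\gamma\sqrt{d+1}\le1/d$. Therefore
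\[
S_T^+\ge T(d-2)\ge4d^2,\qquad S_j^-\le d^2+2j/d .
\]
It follows that $4d^2\le2(d^2+24\kappa_1)$, so $\kappa_1\ge d^2/24$. Finally,
\[
\lambda_p^{-1/2}=\|N_\gamma^{-1}\|\le\gamma^{-1}\sum_{j=0}^T(\sqrt d/\gamma)^j,
\]
which gives $\Lambda=O(d\log d)$. $\blacksquare$

\subsection{Part (d): A Network on Seven Vertices}

\pf Let $pa(2)=\{1\}$, $pa(3)=pa(4)=\{1,2\}$, $pa(5)=\{3,4\}$, $pa(6)=\{3,5\}$ and $pa(7)=\{4,5\}$. Let $C$ be the $7\times4$ incidence matrix of the triples $123$, $124$, $356$, $457$, with its rows scaled to unit length, and put $L=CC^T$. The nonzero off-diagonal entries of $L$ are positive and sit exactly at the eleven arrows. The matrix $L$ has eigenvalue 3 with a positive unit eigenvector $x$. Its kernel is nonzero, and every $y$ in the kernel has $y_3=y_4$.

The map from the eleven arrow entries of $B$ to the same entries of $\Omega$ has the identity as its derivative at $B=0$. By the inverse function theorem, for small $\tau>0$ we can arrange $\Omega_{iv}=\tau L_{iv}$ on all arrows, with $B_{iv}=\tau L_{iv}+O(\tau^2)$. The only other edge of the moral graph is $34$. Thus
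\[
R=\tau(L-I)+cE,\qquad E=\mathbf e_3\mathbf e_4^T+\mathbf e_4\mathbf e_3^T,
\]
where $c=B_{35}B_{45}$ is positive and of exact order $\tau^2$. Evaluating at $x$ gives $a\ge2\tau+2cx_3x_4$.

Let $g$ be the least positive eigenvalue of $L$. Write a unit vector as $y+z$, with $y\in\ker L$ and $z\perp\ker L$. Since $y^TEy\ge0$,
\[
(y+z)^T(\tau L+cE)(y+z)\ge\tau g\|z\|^2-3c\|z\|\ge-\frac{9c^2}{4\tau g}.
\]
So $b\le\tau+O(\tau^3)$, and $a>2b$ for small $\tau$. $\blacksquare$

\begin{thebibliography}{99}

\bibitem{bendel} R. B. Bendel and M. R. Mickey. Population correlation matrices for sampling experiments. \textit{Communications in Statistics -- Simulation and Computation} 7 (1978).

\bibitem{berman} K. Berman, H. Halpern, V. Kaftal and G. Weiss. Matrix norm inequalities and the relative Dixmier property. \textit{Integral Equations and Operator Theory} 11 (1988).

\bibitem{bt} J. Bourgain and L. Tzafriri. Restricted invertibility of matrices and applications. In \textit{Analysis at Urbana II}, Cambridge University Press, 1989.

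\bibitem{casazza} P. G. Casazza, A. Heinecke, F. Krahmer and G. Kutyniok. Optimally sparse frames. arXiv:1009.3663.

\bibitem{cheon} G.-S. Cheon and B. L. Shader. Sparse orthogonal matrices and the Haar wavelet. \textit{Discrete Applied Mathematics} 101 (2000).

\bibitem{chickering} D. M. Chickering. Learning Bayesian networks is NP-complete. In \textit{Learning from Data}, Springer, 1996, 121--130.

\bibitem{chow} C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. \textit{IEEE Transactions on Information Theory} 14 (1968), 462--467.

\bibitem{dahlgren} F. S. Dahlgren, Z. Gershkoff, L. Hogben, S. Motlaghian and D. Young. Inverse eigenvalue and related problems for hollow matrices described by graphs. arXiv:2202.02633.

\bibitem{dta} L. Duttweiler, S. W. Thurston and A. Almudevar. Spectral Bayesian network theory. arXiv:2210.07962.

\bibitem{dta2} L. Duttweiler, S. W. Thurston and A. Almudevar. Testing sparsity assumptions in Bayesian networks. arXiv:2307.06406.

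\bibitem{hoffman} A. J. Hoffman. On eigenvalues and colorings of graphs. In \textit{Graph Theory and its Applications}, Academic Press, 1970.

\bibitem{knox} F. Knox and R. \v{S}\'amal. Linear bound for majority colourings of digraphs. \textit{Electronic Journal of Combinatorics} 25(3) (2018), P3.29.

\bibitem{mulas} R. Mulas and N. Reff. Spectra of complex unit hypergraphs. arXiv:2011.10458.

\bibitem{wocjan} P. Wocjan and C. Elphick. New spectral bounds on the chromatic number encompassing all eigenvalues of the adjacency matrix. arXiv:1209.3190.

\end{thebibliography}

\end{document}
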